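# A Short Proof of Rates and Asymptotic Normality for Transfer Learning in Time Dependent Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liu, Jia and Guo established convergence rates for the two-step transfer Lasso under temporal dependence, and asymptotic normality for its debiased and studentized versions. This paper gives a short proof of these three theorems. Beyond elementary probability, it uses only a moment inequality for martingales and two classical results for independent variables. The proof also removes the quadratic contrast terms from the error bounds. Sections 2 and 3 give the estimators and the statements. Section 4 proves the rates, Section 5 the normal limit, and Section 6 the validity of studentization.

*Key words and phrases:* Debiased Lasso, functional dependence, time series, transfer learning.

## 1 Introduction

The transfer Lasso of Li et al. (2022) fits a Lasso to pooled data and then corrects the fit on the target sample. Tian and Feng (2023) extended it to generalized linear models. Both papers assume independent observations. For a single sample with correlated errors, Yuan and Guo (2022) developed debiased inference. Liu, Jia and Guo (in press), hereafter LJG, combine these two lines of work. Their main result is that a debiased transfer estimator, studentized by a banded autocovariance estimator, is asymptotically standard normal. It is established in their Theorems 1–3.

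The proof of LJG is the only one we know. It imports results for dependent data from Wu and Wu (2016), Liu and Wu (2010) and Wu and Pourahmadi (2009), as well as a compatibility bound from Bühlmann and van de Geer (2011). We use none of these, and no lemma of LJG. Four steps shorten the argument.

1. The corrected estimator is a Lasso whose penalty is centered at the pooled estimator. Comparing it directly with the true parameter shows that the correction multiplies the $\ell_1$ error by at most four.
2. Tail bounds for the individual lags are written in a form that can be added. No dyadic grouping or allocation of probabilities among lags is needed.
3. For the normal limit, time is cut into intervals of nearly equal squared weight, and the terms that cross a cut are deleted. The remaining sums are independent. This replaces both the $m$-dependent approximation and the big and small blocks.
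4. The variance estimator is treated as one quadratic form in the residuals. The Cauchy–Schwarz inequality then replaces the concentration bounds for lagged products of covariates and errors.

Several ingredients are known. Lemma 1 is a standard consequence of the framework of Wu (2005). Lemma 2 is essentially the unweighted case of inequalities of Wu and Wu (2016), and its blocking by lags follows Liu, Xiao and Wu (2013). Recent variants are in Jirak (2026, Lemma A.1) and arXiv:2612.09246 (Lemma 8.2); the latter also adds contributions of individual lags. The additivity in step 2 is that of the conditional value at risk, used for tail inequalities by Pinelis (2014) and Rio (2017). Lemma 3 is the basic Lasso inequality (Bickel et al., 2009) with a shifted penalty. The statement of Lemma 4, which descends from Hannan (1973), is contained in Klicnarová et al. (2016, Theorem 2.5). They derive it by a double limit from a central limit theorem for $m$-dependent arrays. All four lemmas are proved below.

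We take the hypotheses and conclusions of LJG from Sections S3–S5 of their Supplementary Material, and have not checked them against the wording of their main text. Remark 1 compares the two sets of statements. Their separate theorem on source detection is not considered.

Throughout, $|\cdot|_q$ is the $\ell_q$ norm of a vector or the induced matrix norm, $|\cdot|_{\max}$ is the largest absolute entry, and $\|\cdot\|_q$ is the $L^q$ norm. The $j$th coordinate vector is $e_j$. Constants $C$, and those implicit in $\lesssim$, depend only on the fixed constants in the assumptions. We take $p\ge5$, and limits are as $n,p\to\infty$.

## 2 Model and Estimators

### 2.1 Model

Let $\mathcal A$ be a nonempty set of at most $M$ auxiliary studies, where $M$ is fixed. For $k\in\{0\}\cup\mathcal A$ we observe mutually independent samples
$$
y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)}\in\mathbb R^{n_k},
$$
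where $X^{(k)}$ has rows $x_i^{(k)}\in\mathbb R^p$. The target parameter $\beta^*=w^{(0)}$ has support $S$ of size $s_0$. The contrasts $\delta^{(k)}=\beta^*-w^{(k)}$ satisfy $|\delta^{(k)}|_1\le h$.

Within each study, $(x_i^{(k)},\epsilon_i^{(k)})$ is a centered stationary process of the form $g(\ldots,\xi_{i-1},\xi_i)$ with i.i.d. innovations $\xi_i$, and $\mathbb E x_i^{(k)}\epsilon_i^{(k)}=0$. Separate innovations for covariates and errors are covered by taking them as a pair. For a scalar process $Z$ of this form, let $Z_t'$ be $Z_t$ with $\xi_0$ replaced by an independent copy, and put
$$
\phi_{t,q}=\|Z_t-Z_t'\|_q,\qquad \Delta_{m,q}(Z)=\sum_{t\ge m}\phi_{t,q},\qquad \|Z\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\Delta_{m,q}(Z).
$$

Let $\widehat\Sigma^{(k)}=X^{(k)\top}X^{(k)}/n_k$ and $\Sigma^{(k)}=\mathbb E\widehat\Sigma^{(k)}$. With sums over $k\in\mathcal A$, put
$$
n_{\mathcal A}=\sum n_k,\quad \alpha_k=\frac{n_k}{n_{\mathcal A}},\quad \widehat\Sigma^{\mathcal A}=\sum\alpha_k\widehat\Sigma^{(k)},\quad \Sigma^{\mathcal A}=\sum\alpha_k\Sigma^{(k)}.
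$$
For the target we drop the index $0$ and write $n,X,y,\epsilon,\Sigma,\widehat\Sigma$. Differences between the designs are measured by
$$
C_\Sigma=1+\max_{k\in\mathcal A}|B_k|_1,\qquad B_k=(\Sigma^{\mathcal A})^{-1}(\Sigma^{(k)}-\Sigma).
$$

### 2.2 The transfer Lasso

For deterministic $\lambda_w,\lambda_\delta>0$, the two steps are
$$
\widehat w\in\arg\min_w\Big\{\frac1{2n_{\mathcal A}}\sum_{k\in\mathcal A}|y^{(k)}-X^{(k)}w|_2^2+\lambda_w|w|_1\Big\},
$$
$$
\widehat\beta\in\arg\min_b\Big\{\frac1{2n}|y-Xb|_2^2+\lambda_\delta|b-\widehat w|_1\Big\}.
$$
Each minimizer in this paper is a measurable function of the data in its own problem.

### 2.3 The debiased estimator

Fix a coordinate $j$ and positive constants $c_\Theta,c_\gamma,r$. Following Javanmard and Montanari (2014), let $\widehat\Theta_j$ minimize $\theta^\top\widehat\Sigma\theta$ subject to
$$
|\widehat\Sigma\theta-e_j|_\infty\le c_\Theta\lambda_\delta,\qquad |X\theta|_\infty\le c_\gamma n^r. \tag{2.1}
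$$
If (2.1) is infeasible, drop the second constraint. If the first is also infeasible, set $\widehat\Theta_j=0$. These events will have probability tending to zero.

With residuals $\widehat\epsilon=y-X\widehat\beta$, the debiased estimator is $\widehat\beta_j^{d}=\widehat\beta_j+\widehat\Theta_j^\top X^\top\widehat\epsilon/n$. It satisfies $\sqrt n(\widehat\beta_j^d-\beta_j^*)=R_j+\Lambda_j$, where
$$
R_j=\widehat\Theta_j^\top X^\top\epsilon/\sqrt n,\qquad \Lambda_j=\sqrt n\,(e_j-\widehat\Sigma\widehat\Theta_j)^\top(\widehat\beta-\beta^*).
$$
Let $\gamma_k=\mathbb E\epsilon_0\epsilon_k$ and $\widehat\gamma_k=n^{-1}\sum_{i=1}^{n-|k|}\widehat\epsilon_i\widehat\epsilon_{i+|k|}$. For a bandwidth $l$, define the $n\times n$ matrices $\Gamma=(\gamma_{i-i'})$ and $\widehat\Gamma=(\widehat\gamma_{i-i'}\mathbb I\{|i-i'|\le l\})$, and set
$$
\sigma_j^2=\widehat\Theta_j^\top X^\top\Gamma X\widehat\Theta_j/n,\qquad \widehat\sigma_j^2=\widehat\Theta_j^\top X^\top\widehat\Gamma X\widehat\Theta_j/n.
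$$

## 3 Theoretical Results

### 3.1 Convergence rates

Fix $\kappa\in(0,1)$. The first two conditions apply to every $k\in\{0\}\cup\mathcal A$.

**Condition 1.** The eigenvalues of $\Sigma^{(k)}$ lie in $[\kappa,1/\kappa]$, and $|\delta^{(k)}|_2\le1/\kappa$.

**Condition 2.** One of the following holds for all $k$ and all unit vectors $v$.

(i) $\|v^\top x^{(k)}\|_{\iota,\alpha_X}\le N_X$ and $\|\epsilon^{(k)}\|_{q,\alpha_e}\le N_e$, where $\alpha_X,\alpha_e>0$, $\iota>4$ and $\tau=q\iota/(q+\iota)>2$.

(ii) $\Delta_{0,z}(v^\top x^{(k)})\le L_\varrho z^\varrho$ and $\Delta_{0,z}(\epsilon^{(k)})\le K_\nu z^\nu$ for all $z\ge2$, where $\varrho,\nu\ge0$. In this case we set $q=4$.

Let $\psi_{z,\alpha}(m)=m^{\max(1/z,\,1/2-\alpha)-1}$, with an additional factor $\log(2m)$ when $\alpha=1/2-1/z$. In case (i), put $\eta_p=1/\log p$ and
$$
\begin{aligned}
\lambda_{x\epsilon}(m)&=N_XN_e\max\big\{\sqrt{\log p/m},\ \psi_{\tau,\alpha_X\wedge\alpha_e}(m)(p\log p)^{1/\tau}\big\},\\
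\lambda_{xx}(m)&=N_X^2\max\big\{\sqrt{\log p/m},\ \psi_{\iota/2,\alpha_X}(m)(p\log p)^{2/\iota}\big\},\\
\lambda_{X}(m)&=N_X^2\max\big\{\sqrt{\log p/m},\ \psi_{\iota/2,\alpha_X}(m)(p\log p)^{4/\iota}\big\}.
\end{aligned}
$$
LJG write the two factors $\psi$ as $m^{\pi/\tau-1}$ and $m^{2\chi/\iota-1}$. In case (ii), put $\eta_p=p^{-2}$ and
$$
\lambda_{x\epsilon}(m)=\frac{K_\nu L_\varrho(\log p)^{1/2+\nu+\varrho}}{\sqrt m},\qquad \lambda_{xx}(m)=\lambda_X(m)=\frac{L_\varrho^2(\log p)^{1/2+2\varrho}}{\sqrt m}.
$$
Below, $A$ is a sufficiently large constant and $c>0$ is a sufficiently small one.

**Theorem 1.** *Assume Conditions 1 and 2, $s_0\lambda_X(n_{\mathcal A})\le c$ and $\lambda_{xx}(n)\le1$. Let $\lambda_w\ge A\max\{\lambda_{xx}(n_{\mathcal A}),\lambda_{x\epsilon}(n_{\mathcal A})\}$ and $\lambda_\delta\ge A\lambda_{x\epsilon}(n)$. Then, with probability at least $1-C\eta_p$,*
$$
\frac1n|X(\widehat\beta-\beta^*)|_2^2\lesssim s_0\lambda_w^2+\lambda_\delta C_\Sigma h,\qquad |\widehat\beta-\beta^*|_1\lesssim s_0\lambda_w+C_\Sigma h.
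$$

### 3.2 Asymptotic normality

**Condition 3.** The target error process does not change with $n$ and is independent of $X$. Moreover, $\lambda_{\min}(\Gamma)\ge\kappa$ for all $n$.

**Theorem 2.** *Assume the hypotheses of Theorem 1, Condition 3, and $A\lambda_{xx}(n)\le c_\Theta\lambda_\delta\le1-\kappa$. Let $1/\iota<r<1/2$ in case (i), and $0<r<1/2$ in case (ii). Then $R_j/\sigma_j\xrightarrow{D}N(0,1)$ and, with probability at least $1-C\eta_p$,*
$$
|\Lambda_j|\lesssim\sqrt n\,\lambda_\delta(s_0\lambda_w+C_\Sigma h).
$$

**Theorem 3.** *Assume the hypotheses of Theorem 2, and let $q'=q\wedge4$. If*
$$
l\to\infty,\qquad l\,(n^{2/q'-1}+s_0\lambda_w^2+\lambda_\delta C_\Sigma h)\to0, \tag{3.1}
$$
*then $\widehat\sigma_j^2/\sigma_j^2\to1$ and $\widehat\sigma_j^2-\sigma_j^2\to0$ in probability. If also $\sqrt n\,\lambda_\delta(s_0\lambda_w+C_\Sigma h)\to0$, then*
$$
\sqrt n(\widehat\beta_j^d-\beta_j^*)/\widehat\sigma_j\xrightarrow{D}N(0,1).
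$$

**Remark 1.** The proofs of LJG use the same hypotheses or stronger ones. Their Lemma 4 takes $M$ fixed and requires $s_0\lambda_X$ to be small for both the target and the pooled sample, which gives $\lambda_{xx}(n)\le1$. The bound on $|\delta^{(k)}|_2$ appears after their (S3.5). Their Lemmas 9 and 10 use the bounds on $c_\Theta\lambda_\delta$ and the lower bound on $r$. Their Section S4 uses Condition 3 and needs $r<1/4$. Since they take $\lambda_w\le\lambda_\delta$, their bandwidth condition in Section S5 implies (3.1).

Their bounds on the prediction error, the $\ell_1$ error and $\Lambda_j$ contain the additional terms $(C_\Sigma h)^2$, $(C_\Sigma h)^2/\lambda_\delta$ and $\sqrt n(C_\Sigma h)^2$, respectively. Hence the statements above imply theirs.

## 4 Proof of Theorem 1

We use two classical inequalities. First, martingale differences $Y_i\in L^q$, $q>1$, satisfy
$$
\Big\|\sum_iY_i\Big\|_q\le2\sqrt q\,\Big(\sum_i\|Y_i\|_q^{q\wedge2}\Big)^{1/(q\wedge2)}. \tag{4.1}
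$$
This is due to von Bahr and Esseen (1965) for $q\le2$ and Rio (2009, Theorem 2.1) for $q>2$. Second, if $Y_1,\ldots,Y_J$ are independent and centered, with $\|Y_i\|_q\le\sigma$ for some $q>2$, then (Fuk and Nagaev, 1971)
$$
\mathbb P\Big(\Big|\sum_iY_i\Big|>\sigma x\Big)\le C_qJx^{-q}+2e^{-c_qx^2/J},\qquad x>0. \tag{4.2}
$$
In Lemmas 1 and 2, $Z$ is any scalar process of the form in Section 2.1 and $q$ is a generic exponent.

**Lemma 1.** *Let $q>1$, $Z_0\in L^q$ and $\Delta_{0,q}(Z)<\infty$. Then $Z_i-\mathbb EZ_i=\sum_{t\ge0}D_{i,t}$, where $D_{i,t}$ is a centered function of $\xi_{i-t},\ldots,\xi_i$ with $\|D_{i,t}\|_q\le\phi_{t,q}$. For any bounded real array $(c_{i,t})$,*
$$
\Big\|\sum_{t\ge0}\sum_{i=1}^m c_{i,t}D_{i,t}\Big\|_q\le2\sqrt q\sum_{t\ge0}\phi_{t,q}\Big(\sum_{i=1}^m|c_{i,t}|^{q\wedge2}\Big)^{1/(q\wedge2)}. \tag{4.3}
$$

**Proof of Lemma 1.** Put $\mathcal G_i=\sigma(\xi_i,\xi_{i+1},\ldots)$ and
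$$
D_{i,t}=\mathbb E(Z_i\mid\mathcal G_{i-t})-\mathbb E(Z_i\mid\mathcal G_{i-t+1}).
$$
The series telescopes, and it converges to $Z_i-\mathbb EZ_i$ by martingale convergence. The norm bound follows from stationarity and $D_{t,t}=\mathbb E(Z_t-Z_t'\mid\mathcal G_0)$. For fixed $t$, the variables $D_{m,t},D_{m-1,t},\ldots,D_{1,t}$ are martingale differences. Apply (4.1) and sum over $t$. ∎

In particular, $\|Z_0\|_q\le\Delta_{0,q}(Z)$ for centered $Z$. For centered processes $U,V$ and $1/q=1/a+1/b$, Hölder's inequality applied to $UV-U'V'=U(V-V')+(U-U')V'$ therefore gives
$$
\Delta_{m,q}(UV)\le\Delta_{0,a}(U)\Delta_{m,b}(V)+\Delta_{m,a}(U)\Delta_{0,b}(V). \tag{4.4}
$$

**Lemma 2.** *Let $0<\eta\le e^{-2}$, $L=\log(1/\eta)$ and $\bar Z=m^{-1}\sum_{i=1}^m(Z_i-\mathbb EZ_i)$. Each of the following holds with probability at least $1-\eta$:*

*(i) $|\bar Z|\le C_{q,\alpha}\|Z\|_{q,\alpha}\{\sqrt{L/m}+\psi_{q,\alpha}(m)\eta^{-1/q}\}$, for given $q>2$ and $\alpha>0$;*

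*(ii) $|\bar Z|\le2e\,\Delta_{0,L}(Z)\sqrt{L/m}$.*

**Proof of Lemma 2.** Part (ii) follows from (4.3) with $q=L$ and Markov's inequality.

For (i), write $W\preceq b$ if $\mathbb E(|W|-b)_+\le\eta b$. This relation persists when $b$ increases, and it implies $\mathbb P(|W|>2b)\le\eta$. Such relations can be added whatever the joint law, because
$$
\Big(\Big|\sum_tW_t\Big|-\sum_tb_t\Big)_+\le\sum_t(|W_t|-b_t)_+.
$$
In the setting of (4.2), let $b=C\sigma\{\sqrt{JL}+(J/\eta)^{1/q}\}$ with $C$ large. Then $\mathbb P(|\sum Y_i|>ub)\le\eta u^{-2}$ for $u\ge1$. Integrating over $u$ gives $\sum Y_i\preceq b$.

Fix $t$ and split $\{1,\ldots,m\}$ into consecutive blocks of length $m_t=\min(t+1,m)$, the last possibly shorter. There are at most $2m/m_t$ blocks. By (4.3), the sum of $D_{i,t}$ over a block has $L^q$ norm at most $2\sqrt{qm_t}\,\phi_{t,q}$. The odd block sums are independent, and so are the even ones. Hence, with $\omega=1/2-1/q$,
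$$
\sum_{i=1}^mD_{i,t}\preceq C\phi_{t,q}\big\{\sqrt{mL}+(m/\eta)^{1/q}m_t^{\omega}\big\}.
$$
Add these relations over $t$. Since $m_t^\omega\le\sum_{i=1}^{m_t}i^{\omega-1}$,
$$
\sum_t\phi_{t,q}m_t^\omega\le\sum_{i=1}^m i^{\omega-1}\Delta_{i-1,q}(Z)\le\|Z\|_{q,\alpha}\sum_{i=1}^m i^{\omega-1-\alpha}\le C\|Z\|_{q,\alpha}m^{1-1/q}\psi_{q,\alpha}(m).
$$
Together with $\sum_t\phi_{t,q}\le\|Z\|_{q,\alpha}$, this proves (i). ∎

Now fix a study $k$ and a deterministic unit vector $v$. With probability at least $1-C\eta_p$,
$$
\begin{aligned}
|X^{(k)\top}\epsilon^{(k)}/n_k|_\infty&\lesssim\lambda_{x\epsilon}(n_k),& |(\widehat\Sigma^{(k)}-\Sigma^{(k)})v|_\infty&\lesssim\lambda_{xx}(n_k),\\
|v^\top(\widehat\Sigma^{(k)}-\Sigma^{(k)})v|&\lesssim\lambda_{xx}(n_k),& |\widehat\Sigma^{(k)}-\Sigma^{(k)}|_{\max}&\lesssim\lambda_X(n_k).
\end{aligned} \tag{4.5}
$$
Indeed, each entry is a centered average of a product process $Z$. In case (i), (4.4) gives $\|Z\|_{\tau,\alpha_X\wedge\alpha_e}\le2N_XN_e$ or $\|Z\|_{\iota/2,\alpha_X}\le2N_X^2$. In case (ii), it gives $\Delta_{0,L}(Z)\le2K_\nu L_\varrho(2L)^{\nu+\varrho}$ or $\Delta_{0,L}(Z)\le2L_\varrho^2(2L)^{2\varrho}$. Apply Lemma 2 and a union bound, with $\eta=\eta_p/p^2$ for the last inequality and $\eta=\eta_p/p$ for the others.

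For each of the three rates, $m\lambda(m)$ increases with $m$. Thus pooling costs only a constant:
$$
\sum_{k\in\mathcal A}\alpha_k\lambda(n_k)\le M\lambda(n_{\mathcal A}). \tag{4.6}
$$

**Lemma 3.** *Let $F$ be an $m\times p$ matrix, and let $\widehat b$ minimize $|f-Fb|_2^2/(2m)+\lambda|b-z|_1$. Suppose that $|F^\top(f-Fb^*)/m|_\infty\le\lambda/2$. Then, for every $b\in\mathbb R^p$ and $I\subseteq\{1,\ldots,p\}$,*
$$
\frac{|F(\widehat b-b^*)|_2^2}{m}+\lambda|\widehat b-b|_1\le\frac{|F(b-b^*)|_2^2}{m}+4\lambda\big\{|(\widehat b-b)_I|_1+|(b-z)_{I^c}|_1\big\}.
$$

**Proof of Lemma 3.** Compare the objective at $\widehat b$ and at $b$, expanding both squares around $b^*$. The left side of the claim is then at most
$$
|F(b-b^*)|_2^2/m+2\lambda\big\{|\widehat b-b|_1+|b-z|_1-|\widehat b-z|_1\big\}.
$$
Apply $|s|+|t|-|s+t|\le2\min(|s|,|t|)$ in each coordinate. ∎

**Proof of Theorem 1.** Define
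$$
\delta=(\Sigma^{\mathcal A})^{-1}\sum_{k\in\mathcal A}\alpha_k\Sigma^{(k)}\delta^{(k)},\qquad w=\beta^*-\delta,\qquad u=\widehat w-w.
$$
Condition 1 gives $|\delta|_2\le\kappa^{-3}$. Since $(\Sigma^{\mathcal A})^{-1}\Sigma^{(k)}=I_p+B_k-\sum_i\alpha_iB_i$, we also have $|\delta|_1\le H:=2C_\Sigma h$. By the choice of $\delta$, the pooled score at $w$ is
$$
\zeta:=\frac1{n_{\mathcal A}}\sum_{k\in\mathcal A}X^{(k)\top}(y^{(k)}-X^{(k)}w)=\sum_{k\in\mathcal A}\alpha_k\Big\{\frac{X^{(k)\top}\epsilon^{(k)}}{n_k}+(\widehat\Sigma^{(k)}-\Sigma^{(k)})(\delta-\delta^{(k)})\Big\}.
$$
By (4.5) and (4.6), with probability at least $1-C\eta_p$,
$$
|\zeta|_\infty\le\frac{\lambda_w}2,\quad \Big|\frac{X^\top\epsilon}n\Big|_\infty\le\frac{\lambda_\delta}2,\quad s_0|\widehat\Sigma^{\mathcal A}-\Sigma^{\mathcal A}|_{\max}\le\frac\kappa{128},\quad u^\top\widehat\Sigma u\le C|u|_2^2.
$$
For the last bound we condition on $u$, which is independent of $X$, and use $\lambda_{xx}(n)\le1$. We work on this event and write $Q=|X(\widehat\beta-\beta^*)|_2^2/n$.

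Apply Lemma 3 to the pooled problem with $z=0$, $b=b^*=w$ and $I=S$. Since $|w_{S^c}|_1\le H$,
$$
u^\top\widehat\Sigma^{\mathcal A}u+\lambda_w|u|_1\le4\lambda_w(\sqrt{s_0}\,|u|_2+H). \tag{4.7}
$$
Next apply it to the target problem with $z=\widehat w$, $b^*=\beta^*$ and $I=\emptyset$. The choices $b=\beta^*$ and $b=\beta^*+u=\widehat w+\delta$ give, respectively,
$$
Q+\lambda_\delta|\widehat\beta-\beta^*|_1\le4\lambda_\delta|\widehat w-\beta^*|_1\le4\lambda_\delta(|u|_1+H), \tag{4.8}
$$
$$
Q\le u^\top\widehat\Sigma u+4\lambda_\delta|\delta|_1\le C|u|_2^2+4\lambda_\delta H. \tag{4.9}
$$

If $\sqrt{s_0}\,|u|_2\le H$, then (4.7) gives $|u|_1\le8H$, and both claims follow from (4.8).

Otherwise, (4.7) gives $|u|_1\le8\sqrt{s_0}\,|u|_2$, and hence
$$
\frac\kappa2|u|_2^2\le\kappa|u|_2^2-|\widehat\Sigma^{\mathcal A}-\Sigma^{\mathcal A}|_{\max}|u|_1^2\le u^\top\widehat\Sigma^{\mathcal A}u\le8\lambda_w\sqrt{s_0}\,|u|_2.
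$$
Thus $|u|_2^2\lesssim s_0\lambda_w^2$ and $|u|_1\lesssim s_0\lambda_w$. The prediction bound follows from (4.9), and the $\ell_1$ bound from (4.8). ∎

## 5 Proof of Theorem 2

From now on $q>2$ is the exponent in Condition 2, so that $\Delta_{0,q}(\epsilon)<\infty$. The symbols $D_{i,t}$ and $\phi_{t,q}$ refer to the target errors.

**Lemma 4.** *Under Conditions 2 and 3, every sequence of deterministic unit vectors $a\in\mathbb R^n$ with $\rho=|a|_\infty\to0$ satisfies $a^\top\epsilon/(a^\top\Gamma a)^{1/2}\xrightarrow{D}N(0,1)$.*

**Proof of Lemma 4.** Give the index $i\in\{1,\ldots,n\}$ mass $a_i^2$. Moving from left to right, place a cut just after $i$ whenever the mass accumulated since the previous cut reaches $\rho$. There are at most $1/\rho$ cuts. They divide $\mathbb Z$ into intervals $I_b$ with masses $\mu_b\le\rho+\rho^2\le2\rho$.

Let $Y_b$ be the sum of those terms $a_iD_{i,t}$ for which $\{i-t,\ldots,i\}\subseteq I_b$. The $Y_b$ are centered. They depend on disjoint sets of innovations, so they are independent. By (4.3),
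$$
\sum_b\mathbb E|Y_b|^q\lesssim\sum_b\mu_b^{q/2}\le(2\rho)^{q/2-1}\to0.
$$
At lag $t$, each cut excludes at most $t$ indices $i$, each of mass at most $\rho^2$. The total excluded mass at that lag is therefore at most $\min(1,t\rho)$. By (4.3) and dominated convergence,
$$
\Big\|a^\top\epsilon-\sum_bY_b\Big\|_q\lesssim\sum_{t\ge0}\phi_{t,q}\min(1,t\rho)^{1/2}\to0.
$$
Since $a^\top\Gamma a\ge\kappa$, it follows that $\operatorname{Var}(\sum_bY_b)/a^\top\Gamma a\to1$. Lyapunov's central limit theorem for the $Y_b$ completes the proof. ∎

**Proof of Theorem 2.** Let $\theta^*=\Sigma^{-1}e_j$, so that $|\theta^*|_2\le1/\kappa$ and $\widehat\Sigma\theta^*-e_j=(\widehat\Sigma-\Sigma)\theta^*$. By (4.5), $\theta^*$ satisfies the first constraint in (2.1) with probability at least $1-C\eta_p$. On that event so does $\widehat\Theta_j$, and
$$
|\Lambda_j|\le\sqrt n\,c_\Theta\lambda_\delta|\widehat\beta-\beta^*|_1.
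$$
Theorem 1 now gives the bound on $\Lambda_j$.

By Markov's inequality and a union bound, $\mathbb P(|X\theta^*|_\infty>c_\gamma n^r)\lesssim n^{1-r\iota}\to0$, where in case (ii) we choose any $\iota>1/r$. Thus, with probability tending to one, $\theta^*$ is feasible and $\widehat\Theta_j$ satisfies both constraints. The first constraint and the Cauchy–Schwarz inequality then give
$$
\kappa\le e_j^\top\widehat\Sigma\widehat\Theta_j\le\widehat\Sigma_{jj}^{1/2}\,|X\widehat\Theta_j|_2/\sqrt n. \tag{5.1}
$$
Put $a=X\widehat\Theta_j/|X\widehat\Theta_j|_2$, or any fixed unit vector if the denominator vanishes. Since $\mathbb E\widehat\Sigma_{jj}\le1/\kappa$, the second constraint and (5.1) yield $|a|_\infty=O_{\mathbb P}(n^{r-1/2})$. Moreover, whenever (5.1) holds,
$$
R_j/\sigma_j=a^\top\epsilon/(a^\top\Gamma a)^{1/2}.
$$
Lemma 4 applies to every admissible sequence. The distribution functions in it therefore converge uniformly over unit vectors with $|a|_\infty\le n^{r-1/2}\log n$. Our $a$ is a function of $X$ and belongs to this set with probability tending to one. As $\epsilon$ is independent of $X$, conditioning on $X$ proves the claim. ∎

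## 6 Proof of Theorem 3

The variables $D_{i,t}$ and $D_{i',t'}$ are orthogonal unless $i-t=i'-t'$. Hence $|\gamma_k|\le\sum_t\phi_{t,2}\phi_{t+|k|,2}$, and
$$
|\Gamma|_2\le\sum_{k\in\mathbb Z}|\gamma_k|\le\Delta_{0,2}(\epsilon)^2<\infty. \tag{6.1}
$$

Let $a$ be as in Section 5, and put $c_k=\sum_{i=1}^{n-|k|}a_ia_{i+|k|}\in[-1,1]$. Let $T$ be the symmetric $n\times n$ matrix $(c_{i-i'}\mathbb I\{|i-i'|\le l\})$, which depends only on $X$. Summing along diagonals gives
$$
a^\top\widehat\Gamma a=\sum_{|k|\le l}c_k\widehat\gamma_k=\frac{\widehat\epsilon^\top T\widehat\epsilon}n,\qquad a^\top\Gamma a=\sum_{|k|<n}c_k\gamma_k.
$$

We first replace the residuals by the errors. Each row of $T$ has at most $2l+1$ nonzero entries, all in $[-1,1]$. Therefore $|T|_2\le2l+1$ and, by (6.1),
$$
\mathbb E(|T\epsilon|_2^2\mid X)=\operatorname{tr}(T\Gamma T)\lesssim nl.
$$
Also $|\widehat\epsilon-\epsilon|_2^2=nQ$, and $lQ=o_{\mathbb P}(1)$ by Theorem 1 and (3.1). The Cauchy–Schwarz inequality gives
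$$
\frac{|\widehat\epsilon^\top T\widehat\epsilon-\epsilon^\top T\epsilon|}n\le2|T\epsilon|_2\sqrt{Q/n}+(2l+1)Q=o_{\mathbb P}(1).
$$

Next, $\epsilon^\top T\epsilon/n=\sum_{|k|\le l}c_k\widetilde\gamma_k$, where $\widetilde\gamma_k$ is $\widehat\gamma_k$ computed from the true errors. Delaying a process does not change $\Delta_{0,q'}$. By (4.4), the process $Z_i=\epsilon_i\epsilon_{i-|k|}$ thus has $\Delta_{0,q'/2}(Z)\le2\Delta_{0,q'}(\epsilon)^2$. Then (4.3) gives, uniformly in $|k|<n$,
$$
\|\widetilde\gamma_k-(1-|k|/n)\gamma_k\|_{q'/2}\lesssim n^{2/q'-1}.
$$
Using $|c_k|\le1$, (3.1) and (6.1), we obtain
$$
\mathbb E\Big|\frac{\epsilon^\top T\epsilon}n-a^\top\Gamma a\Big|\lesssim l\,n^{2/q'-1}+\frac ln+\sum_{|k|>l}|\gamma_k|\to0.
$$

Consequently $a^\top\widehat\Gamma a-a^\top\Gamma a=o_{\mathbb P}(1)$. Since $a^\top\Gamma a\ge\kappa$, it follows that $\widehat\sigma_j^2/\sigma_j^2\to1$ in probability. When $\theta^*$ is feasible, (5.1) and the minimality of $\widehat\Theta_j$ give
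$$
\kappa^3/\widehat\Sigma_{jj}\le\sigma_j^2\le|\Gamma|_2\,\theta^{*\top}\widehat\Sigma\theta^*.
$$
Both $\widehat\Sigma_{jj}$ and $\theta^{*\top}\widehat\Sigma\theta^*$ have mean at most $1/\kappa$, so $\sigma_j$ and $1/\sigma_j$ are $O_{\mathbb P}(1)$. The first fact gives $\widehat\sigma_j^2-\sigma_j^2=o_{\mathbb P}(1)$. The second gives $\Lambda_j/\sigma_j=o_{\mathbb P}(1)$ when $\sqrt n\,\lambda_\delta(s_0\lambda_w+C_\Sigma h)\to0$. Theorem 2 and Slutsky's theorem finish the proof. ∎

## Bibliography

arXiv:2612.09246 (2026). Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. Preprint.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data: Methods, Theory and Applications*. Springer.

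Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16:643–660.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 26:157–170.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jirak, M. (2026). Optimal nonuniform Berry–Esseen bound with sharp weak dependence. arXiv:2612.00524.

Klicnarová, J., Volný, D., and Wang, Y. (2016). Limit theorems for weighted Bernoulli random fields under Hannan's condition. *Stochastic Processes and their Applications*, 126:1819–1838.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

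Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory*, 26:1218–1245.

Liu, W., Xiao, H., and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statistica Sinica*, 23:1257–1272.

Liu, Z., Jia, S., and Guo, X. (in press). Statistical inference for high-dimensional time dependent linear models with knowledge transfer, with Supplementary Material. *Statistica Sinica*. doi:10.5705/ss.202025.0335.

Pinelis, I. (2014). An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. *Risks*, 2:349–392.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163.

Rio, E. (2017). About the constants in the Fuk–Nagaev inequalities. *Electronic Communications in Probability*, 22.

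Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36:299–303.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statistica Sinica*, 19:1755–1768.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, 10:352–379.

Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.
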